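# Cooling B3O: Exact Temperature Laws for Boltzmann Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann Batch Bayesian Optimization (B3O) explores through both the width of its confidence bound and the temperature of its sampling density. Its regret guarantee relies on a growing width. We ask how fast B3O may be cooled when the width is fixed, so that the temperature has to do the exploring. For Gaussian process objectives on a box, we give a necessary and sufficient condition for sublinear regret. Stationary kernels with a regular spectrum obey one of exactly two laws, with a logarithmic threshold for Matérn kernels and a polynomial threshold for the squared exponential kernel. For the latter, the optimal regret of a monotone schedule is $T\exp(-(\tfrac12+o(1))\sqrt{\log T\log\log T})$, whatever the dimension, width and batch size. The $\sqrt t\log t$ schedule proposed for B3O has linear regret under both laws. Reheating it at the perfect squares brings its squared exponential regret down to $T^{1/2+o(1)}$.

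## 1 Introduction

When many evaluations run in parallel, drawing a batch from one density is an attractive alternative to optimizing it. Bloor et al. [1] draw each batch from the density proportional to $\exp(\lambda_t\alpha_t)$, where $\alpha_t$ is an acquisition function. For the Upper Confidence Bound (UCB) acquisition and sequential queries, they recover the GP-UCB bound [2] with an inverse temperature $\lambda_t$ of order $\sqrt t\log t$. In that argument a growing confidence width supplies all the exploration, and sampling enters only as an error term. In practice the width is often held constant, in which case greedy UCB can have linear regret [3]. Can the temperature repair this, and with which schedules?

For simulated annealing on a known finite landscape, Hajek [4] answered the corresponding question by an exact series criterion. For unknown rewards, Singh et al. [5] showed that suitable logarithmic schedules try every action infinitely often, and Garcia-Barcos and Martinez-Cantin [6] carried this argument to Bayesian optimization. Cesa-Bianchi et al. [7] showed that monotone schedules are suboptimal for independent arms, and Overman and Bayati [8] study annealed softmax with many arms. These arguments do not exploit what a query reveals about other locations.

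That information can change the answer. Myopic experimentation may stop learning too early [9], yet local noise-free experiments can identify an analytic payoff everywhere [10]. A related distinction between kernels appears in the convergence theory of expected improvement [11]. To our knowledge, no exact cooling criterion or optimal cooling rate was known for Boltzmann sampling from a Gaussian process (GP) posterior. We contribute:

1. **Cooling criterion:** We characterize the schedules $\lambda_t\to\infty$ that give sublinear regret. One integral of the kernel's spectrum decides which of two criteria applies.
2. **Optimal rate:** For the squared exponential kernel, we find the best monotone schedule, including the constant in the exponent of its regret.
3. **Reheating:** For the same kernel, a vanishing fraction of uniform batches gives regret $T^{1/2+o(1)}$, even with no confidence bonus.

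**Table 1:** Bayesian regret of fixed-width B3O-UCB, with $\psi(t)=\sqrt{\log t\log\log t}$.

| Schedule $\lambda_t$ | Matérn | Squared exponential |
|---|---|---|
| $\sqrt{\log t}$ | $o(T)$ | $o(T)$ |
| $\lambda_0\log t$ | $\Theta(T)$ | $o(T)$ |
| $e^{\psi(t)/2}$ | $\Theta(T)$ | $Te^{-(1/2+o(1))\psi(T)}$ |
| $\lambda_0\sqrt t\log t$ | $\Theta(T)$ | $\Theta(T)$ |
| The same, reset to $0$ at squares | not analyzed | at most $T^{1/2+o(1)}$ |

## 2 Problem Formulation

The domain is a box $\mathcal X=\prod_{i=1}^d[0,\ell_i]$, with volume normalized to one. The objective is $f\sim\mathcal{GP}(0,k)$, and observations carry independent $\mathcal N(0,\tau^2)$ noise with $\tau>0$. Let $\mathcal F_t$ be the data before round $t$, and let $\mu_t,\sigma_t$ be the posterior mean and standard deviation.

Fix a batch size $B\ge1$, a width $\beta\ge0$ and a deterministic schedule $\lambda_t\in[0,\infty)$. In round $t$, B3O-UCB draws $x_{t,1},\dots,x_{t,B}$ independently from
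$$p_t(x)\propto e^{\lambda_t\alpha_t(x)},\qquad \alpha_t=\mu_t+\sqrt\beta\,\sigma_t .$$
With $f^*=\max f$, its Bayesian regret is
$$R(T)=\mathbb E\sum_{t\le T}\sum_{j\le B}\big(f^*-f(x_{t,j})\big).$$

**Assumption 1.** The kernel is stationary with $k(x,x)=1$. Its spectral density $S$ is bounded away from zero on compact sets, and $S(\xi)\asymp e^{-\omega(|\xi|)}$ for $|\xi|\ge1$. Here $\omega$ is nondecreasing, $\omega(1)=0$, and $u\mapsto\omega(e^u)$ is convex.

This covers the Matérn, rational quadratic and squared exponential (SE) kernels. Lengthscales can be absorbed into the sides $\ell_i$, so we take the SE kernel to be $e^{-|x-y|^2/2}$. Convexity and integrability give $S(\xi)=O(|\xi|^{-d-c})$ for some $c>0$, so $f$ has continuous paths.

## 3 Gaussian Process Background

### 3.1 Posterior Properties

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, and define
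$$\|h\|_t^2=\|h\|_{\mathcal H}^2+\tau^{-2}\sum_{s<t}\sum_{j\le B}h(x_{s,j})^2,\qquad \mathcal E_t=\{h:\|h\|_t\le1\}.$$
Write $\mathrm{Lip}$ for the Lipschitz seminorm. We use three standard facts, which hold under any adaptive design (see [12, 13] for the underlying theory).

**(P1)** If $\phi$ is a continuous linear functional on $\mathcal H$, the posterior standard deviation of $\phi(f)$ is $\sup_{h\in\mathcal E_t}\phi(h)$. In particular,
$$|\sigma_t(x)-\sigma_t(y)|\le\sup_{h\in\mathcal E_t}|h(x)-h(y)|.$$
The $\sigma_t$ are thus equicontinuous and decreasing, so they converge uniformly. By weak compactness, the limit is zero if $\mathcal E_\infty:=\bigcap_t\mathcal E_t$ equals $\{0\}$.

**(P2)** The means $\mu_t$ form a martingale that converges uniformly almost surely. If $f$ has $C^1$ paths, then
$$\mathbb P\Big(\sup_{t\ge s}\mathrm{Lip}(\mu_t-\mu_s)\vee\mathrm{Lip}(f-\mu_s)>u\ \Big|\ \mathcal F_s\Big)\le Ce^{-cu^2}.$$
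This follows from Doob's inequality and Fernique's theorem, since the prior covariance dominates every posterior covariance. It remains true when all posteriors are also conditioned on a fixed linear functional of $f$. In particular, $L:=\sup_t\mathrm{Lip}(\alpha_t)$ has Gaussian tails.

**(P3)** If $f$ has $C^1$ paths, the functions $k(\cdot,z)$, $z\in\mathcal X$, span a dense subspace of $C^1(\mathcal X)$. Indeed, an annihilating functional is a compactly supported distribution $\phi$ with $\int|\hat\phi|^2S=0$, so it vanishes. Hence the law of $f$ has full support in $C^1(\mathcal X)$.

### 3.2 Local and Rigid Kernels

Call $k$ **local** if $\int_1^\infty\omega(r)r^{-2}\,dr<\infty$, and **rigid** otherwise. Matérn kernels are local. SE and rational quadratic kernels are rigid. The next lemma is a form of the classical theorems of Ingham [14] and Denjoy–Carleman [15].

**Lemma 1.** *If $k$ is local, every open ball in $\mathcal X$ contains the support of a nonzero, nonnegative $h\in\mathcal H$. If $k$ is rigid, then $f$ and all $h\in\mathcal H$ are smooth, and no nonzero $h\in\mathcal H$ vanishes to infinite order at a point.*

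## 4 Boltzmann Distribution

The density $p_t$ can discover a better region in two ways. This section describes them informally.

**Visiting it.** A region whose acquisition is $c$ below the maximum is sampled with probability about $e^{-c\lambda_t}$. It is visited infinitely often when $\sum_te^{-c\lambda_t}=\infty$. With a local kernel, any unvisited ball can hide the optimum.

**Extrapolating to it.** Even around a peak at a corner of the box, queries spread over a distance of order $1/\lambda_t$. Each carries information of order $\lambda_t^{-2m}$ about the derivatives of order $m$. With a rigid kernel, these derivatives determine $f$ everywhere.

**The trade-off.** After $t$ rounds, derivatives up to order $m\approx\log t/(2\log\lambda_t)$ have been learned. For the SE kernel this leaves an error of about $1/\sqrt{m!}$. Regret is quadratic in that error, because a wrong choice also requires a near tie between peaks. Balancing $1/m!$ against the sampling loss $1/\lambda_t$ suggests $\log\lambda_t\approx\frac12\sqrt{\log t\log\log t}$.

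## 5 Regret Analysis

We assume exact posteriors and exact sampling. All proofs are in Appendix A.

**Proof outline.** For sufficiency, we show that the queries eventually distinguish every nonzero $h\in\mathcal H$ from zero. For necessity, we exhibit an $h$ about which they gather only finite information: a bump for local kernels, and a function with a high-order zero for rigid kernels.

**Theorem 1 (Two cooling laws).** *Suppose Assumption 1 holds and $\lambda_t\to\infty$. For every $B\ge1$ and $\beta\ge0$, we have $R(T)=o(T)$ if and only if*
$$\sum_te^{-c\lambda_t}=\infty\ \text{ for all }c>0\qquad\text{when $k$ is local},$$
$$\sum_t(1+\lambda_t)^{-m}=\infty\ \text{ for all }m\in\mathbb N\qquad\text{when $k$ is rigid}.$$
*If the condition fails, then $\liminf_T R(T)/T>0$.*

For nondecreasing schedules, the conditions become $\liminf\lambda_t/\log t=0$ and $\liminf\log\lambda_t/\log t=0$. The schedule $\lambda_0\sqrt t\log t$ violates both. This is compatible with the theorem of [1], where the width grows.

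The rigid law lies beyond the infinite-exploration argument of [5, 6]. With $\lambda_t=\log^2t$, our proof shows that every neighbourhood of the set of maximizers contains all but finitely many queries. The posterior mean nevertheless converges to $f$ on the whole box.

**Proof outline for the rates.** The upper bound combines polynomial extrapolation, in the spirit of [16], with a smoothing argument familiar from perturbed-leader methods [17]. The lower bound follows the estimated gap between two nearly tied peaks, which we represent by a Brownian motion. A few well-placed pessimistic stretches of this motion keep almost all queries at the wrong peak.

Put $\psi(t)=\sqrt{\log t\log\log t}$ for $t\ge16$, and $\psi(t)=0$ for smaller $t$.

**Theorem 2 (Optimal monotone cooling).** *Let $k$ be the SE kernel, with any $d$, $B$ and $\beta$.*

*(a) If $\log\lambda_t\sim\theta\psi(t)$ for some $\theta>0$, then*
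$$R(T)=T\exp\Big(-\big(\min\{\theta,\tfrac1{4\theta}\}+o(1)\big)\psi(T)\Big).$$

*(b) For every nondecreasing schedule and every $\theta>\frac12$, we have $R(T)>Te^{-\theta\psi(T)}$ for infinitely many $T$.*

Thus $\theta=\frac12$ is optimal, and no monotone schedule has regret $O(T^{1-c})$ with $c>0$. Dropping monotonicity changes this completely.

**Theorem 3 (Reheating).** *Let $k$ be the SE kernel. If $\lambda_t=0$ at perfect squares and $\lambda_t\ge\sqrt t$ at all other large $t$, then $R(T)\le T^{1/2+o(1)}$ for every $B\ge1$ and $\beta\ge0$.*

This is a form of $\varepsilon$-greedy exploration. Its exponent matches Scarlett's one-dimensional lower bound [18] and the high-probability bounds for GP-UCB with growing width [19, 20].

## 6 Conclusion and Future Work

Temperature can replace a growing confidence width in B3O, and the kernel determines exactly how slowly it must fall. Monotone cooling is costly even for the SE kernel, while occasional reheating removes almost all of that cost.

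The results are asymptotic, with the batch size fixed and the prior correctly specified. They make no prediction about the fifty-round experiments of [1]. For rigid kernels, our lower bounds place the false peak at a corner, and domains without corners may behave differently. Data-dependent temperatures are also left open.

## A Detailed Proofs for the Cooling Laws

Constants $c,C>0$ may depend on the problem and the schedule, but not on $t$ or $T$. Let $a=0$ and $b=(\ell_1,\dots,\ell_d)$ be opposite corners, and let $\rho=|b|$ be the diameter. Put $r_t=\mathbb E\int(f^*-f)p_t$, so that $R(T)=B\sum_{t\le T}r_t$. We use the Borel–Cantelli lemma in Lévy's conditional form.

### A.1 Proof of Lemma 1

**Local kernels.** Let $s_j=\min\{r\ge1:\omega(r)\ge j\}$. Then $\sum_{j\ge1}1/s_j\le\int_1^\infty\omega(r)r^{-2}dr<\infty$. Take independent $U_j$ uniform on $[-1,1]^d$, and consider
$$\sum_{j\ge j_0}\frac{e\sqrt d}{s_j}\,U_j .$$
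The characteristic function of the $j$th term has modulus at most $1/e$ when $|\xi|\ge s_j$. That of the sum is therefore at most $e^{j_0-\omega(|\xi|)}$ in modulus for $|\xi|\ge1$. So the sum has a continuous density $h$ with $\int|\hat h|^2/S<\infty$, and all translates of $h$ restrict to elements of $\mathcal H$. The support of $h$ shrinks to a point as $j_0\to\infty$.

**Rigid kernels.** Convexity and divergence of the integral force $\omega(r)/\log r\to\infty$. Hence $S$ has all moments, which gives smoothness. Put $M_n=\sup_{r\ge1}r^ne^{-\omega(r)/4}$, a log-convex sequence with $M_0=1$. Extend $h\in\mathcal H$ to $\mathbb R^d$ with the same norm. Its directional derivatives of order $n$ are bounded by
$$\|h\|_{\mathcal H}\Big(\int|\xi|^{2n}S\Big)^{1/2}\le C\|h\|_{\mathcal H}M_n .$$

The Denjoy–Carleman theorem says that a function on a line obeying such bounds is determined by its derivatives at one point, provided $\int_1^\infty\log(\sup_nr^n/M_n)\,r^{-2}dr=\infty$. Given $r>1$, let $p\ge0$ be a subgradient of $\omega(e^u)/4$ at $u=\log r$, and take $n=\lfloor p\rfloor$. Then $M_n\le r^pe^{-\omega(r)/4}$, so $r^n/M_n\ge e^{\omega(r)/4}/r$ and the integral diverges. Apply the theorem on every line through the given point. ∎

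### A.2 Properties of the Sampler

In this subsection $f$ has $C^1$ paths.

**Lemma 2 (Sampling loss).** *We have $r_t\ge c/(1+\lambda_t)$. If $\lambda_t>0$, then also*
$$\mathbb E\int(\max\alpha_t-\alpha_t)\,p_t\le C\,\frac{\log(2+\lambda_t)}{\lambda_t}.$$

*Proof.* By (P2) and (P3), there is a constant $L_0$ such that, with positive probability, $L\le L_0$ and $f(x)\le f(a)-|x|$ for all $x$. Put $\delta=\min_i\ell_i/(2+2\lambda_t)$. On this event, the cubes $[0,\delta]^d$ and $[\delta,2\delta]^d$ have $p_t$-masses within a constant factor of each other. So a constant fraction of the mass lies outside $[0,\delta]^d$, where $f^*-f\ge\delta$.

For the second claim, let $Z=\int e^{\lambda_t(\alpha_t-\max\alpha_t)}$. Since $\int p_t\log p_t\ge0$, we have $\lambda_t\int(\max\alpha_t-\alpha_t)p_t\le-\log Z$. Shrinking $\mathcal X$ towards a maximizer by the factor $1+\lambda_tL\rho$ gives
$$Z\ge e^{-1}(1+\lambda_tL\rho)^{-d}.\tag{1}$$
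Take expectations. ∎

**Lemma 3 (Occupation).** *Fix $n$ rounds in which $\lambda_t\le\Lambda$. Split $\mathcal X$ by a regular grid into $J^d$ cells, and each cell into $K^d$ subcells. Put $N=n/(6J^{2d}K^d)$. Except with probability*
$$\mathbb P(\Lambda L\rho>J)+(JK)^de^{-N/4},$$
*these rounds place at least $N$ queries in every subcell of some cell.*

*Proof.* If $\lambda_t\mathrm{Lip}(\alpha_t)\rho\le J$, assign round $t$ to the first cell containing a maximizer of $\alpha_t$. Then $p_t\ge1/e$ on that cell. So $x_{t,1}$ hits any given subcell of it with conditional probability at least $\pi=e^{-1}(JK)^{-d}$.

Let $n'=\lceil nJ^{-d}\rceil$, so that $N\le n'\pi/2$. Fix a cell and one of its subcells. By the Chernoff bound, the probability that the cell is assigned $n'$ rounds, and the first $n'$ of them produce fewer than $N$ hits, is at most $e^{-N/4}$. If $\Lambda L\rho\le J$, some cell is assigned at least $n'$ rounds. A union bound finishes the proof. ∎

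For $P=\{a\}$ or $P=\{a,b\}$, fix a smooth *profile* $g$ with $g=0$ on $P$ and $g\le-6\,\mathrm{dist}(\cdot,P)$. With $z=\sum_ix_i/\sum_i\ell_i$, large multiples of $-z$ and $-z(1-z)$ will do.

**Lemma 4 (Peaks).** *Let $A,\lambda\ge1$ and $\mathrm{Lip}(\alpha-Ag)\le5A$. If $v\in P$ is nearest to $x$, then $\alpha(x)\le\alpha(v)-A|x-v|$. For the density $p\propto e^{\lambda\alpha}$,*
$$p\big(\mathrm{dist}(x,P)>\delta\big)\le Ce^{-\lambda\delta/2}.$$
*If $P=\{a,b\}$, then also $p(|x-b|\le|x-a|)\le Ce^{-\lambda(\alpha(a)-\alpha(b))}$. The constants do not depend on $A$ or $\lambda$.*

*Proof.* The first inequality follows from the definition of $g$. Since $\mathrm{Lip}(\alpha)\le CA$, the argument for (1) gives $\int e^{\lambda(\alpha-\max\alpha)}\ge c(\lambda A)^{-d}$. Hence
$$p(x)\le C(\lambda A)^d\,e^{-\lambda(\max\alpha-\alpha(v))}\,e^{-\lambda A|x-v|}.$$
Integrate over the two sets. ∎

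**Lemma 5 (Steering).** *For each profile $g$ there is an integer $n_*$ with the following property. Given $t_0>n_*$ and $\delta>0$, there is $C$ such that, for all large $A$, with probability at least $e^{-CA^2}$:*

- *all queries before round $t_0$, except the first $n_*$, lie within $\delta$ of $a$;*
- *the function $u=\mu_{t_0}-Ag$ satisfies $\mathrm{Lip}(u)\le A$ and $|u(b)-u(a)|\le C$.*

*Proof.* Write $\Delta u=u(b)-u(a)$. By (P3), choose $z_1$ with $\Delta k(\cdot,z_1)\ne0$, and approximate $g$ in $C^1$ by $g_0=\sum_{i\le n_*}w_ik(\cdot,z_i)$. After a small correction of $w_1$, we may assume $\Delta g_0=\Delta g$ and $\mathrm{Lip}(g_0-g)\le\frac14$.

Consider the designs $X=(x_i)$ for the rounds before $t_0$ whose first $n_*$ points are sufficiently close to the $z_i$, and whose other points are within $\delta$ of $a$. They form a set of positive volume. Correcting $w_1$ again and padding with zeros gives a bounded vector $w(X)$ such that $g_X=\sum_iw_i(X)k(\cdot,x_i)$ has $\Delta g_X=\Delta g$ and $\mathrm{Lip}(g_X-g)\le\frac12$.

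Let $\Sigma_X$ be the Gram matrix plus $\tau^2I$. If the observation vector $y$ is within distance one of $A\Sigma_Xw(X)$, then $\|\mu_{t_0}-Ag_X\|_{C^1}\le C$, which gives the second property. The joint density of $(X,y)$ is
$$\prod_{t<t_0}\prod_{j\le B}p_t(x_{t,j})\cdot\mathcal N(y;0,\Sigma_X).$$
On the set just described, $\|\alpha_t\|_\infty\le CA$ for $t<t_0$. The product is therefore at least $e^{-CA}$, and the Gaussian factor is at least $e^{-CA^2}$. ∎

### A.3 Proof of Theorem 1

**Reduction for sufficiency.** Suppose $\mathcal E_\infty=\{0\}$ almost surely. By (P1) and (P2), $\sigma_t\to0$ and $\alpha_t\to f$ uniformly. For each $u>0$, eventually $\|\alpha_t-f\|_\infty\le u$, and then
$$p_t(f\le f^*-4u)\le\frac{e^{-\lambda_tu}}{\mathrm{vol}\{f\ge f^*-u\}}\longrightarrow0 .$$
Dominated convergence gives $r_t\to0$. So it suffices to prove $\mathcal E_\infty=\{0\}$.

**Sufficiency for local kernels.** The variable $M=\sup_t\|\alpha_t\|_\infty$ is finite, and $p_t\ge e^{-2M\lambda_t}$. By Borel–Cantelli, every rational ball in $\mathcal X$ is queried infinitely often. A continuous $h$ with $\sum h(x_{t,j})^2<\infty$ must then vanish.

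**Sufficiency for rigid kernels.** The series condition implies that $\#\{t:\lambda_t\le\Lambda\}$ is not bounded by any polynomial in $\Lambda$. Fix $q\in\mathbb N$, and apply Lemma 3 with integer $\Lambda$, $J=\Lambda^2$ and $K=J^q$. Along a suitable sequence $\Lambda\to\infty$ we have $N\ge J^{2q+2}$, and the failure probability tends to zero. So almost surely, for every $q$, the conclusion of the lemma holds for infinitely many such $J$.

Let $Q$ be the resulting cell and let $h\in\mathcal E_\infty$. Each subcell has diameter $\rho J^{-q-1}$ and contains a query at which $|h|\le\tau/\sqrt N$. Hence
$$\sup_Q|h|\le CJ^{-q-1}.\tag{2}$$

Suppose $h\ne0$. By Lemma 1 and compactness, there is $q$ such that $\max_{|\gamma|\le q}|\partial^\gamma h|$ is bounded away from zero on $\mathcal X$. By equivalence of norms on polynomials, the Taylor polynomial of degree $q$ at the centre of any cell has sup norm at least $c_hJ^{-q}$ on that cell. The remainder is $O(J^{-q-1})$. This contradicts (2) for large $J$.

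**Necessity for local kernels.** Suppose $\sum_te^{-c_0\lambda_t}<\infty$. Given the first batch, $\mu_2(a)-\mu_2(b)$ is Gaussian, and it is nondegenerate with positive probability. It is also a conditional expectation of $\mu_\infty(a)-\mu_\infty(b)$, so the latter is unbounded above. Since $0\le\sigma_t\le1$, with positive probability $\alpha_\infty(a)-\alpha_\infty(b)>c_0$.

By uniform convergence, there are deterministic neighbourhoods $V$ of $a$ and $U$ of $b$ such that, with positive probability, $\inf_V\alpha_t-\sup_U\alpha_t\ge c_0$ eventually. Then $p_t(U)\le e^{-c_0\lambda_t}/\mathrm{vol}(V)$, so $U$ is queried finitely often. Consequently some deterministic open ball $U'\subset\mathcal X$ is, with positive probability, never queried.

Take a nonnegative $h\in\mathcal H$ of unit norm supported in $U'$. Write $f=f_0+\zeta h$, with $\zeta$ standard normal and independent of $f_0$. The observations do not involve $\zeta$ until $U'$ is visited, so the event that $U'$ is never queried depends only on $f_0$, the noise and the sampler's randomness. Given these, there is positive probability that $\zeta$ is large enough to make $f^*\ge\sup_{\mathcal X\setminus U'}f+1$. Thus $R(T)\ge cT$.

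**Necessity for rigid kernels.** Suppose $\sum_t(1+\lambda_t)^{-m}<\infty$, and use the profile for $P=\{a\}$. By Lemma 5 and (P2), for a large fixed $A$ the event
$$E=\{\mathrm{Lip}(\alpha_t-Ag)\le5A\text{ for all }t\ge t_0\}\in\mathcal F_\infty$$
has positive probability. Since $\sum_te^{-\sqrt{\lambda_t}/2}<\infty$, Lemma 4 and Borel–Cantelli show that $|x_{t,j}|\le\lambda_t^{-1/2}$ eventually on $E$.

As $\mathcal H$ is infinite-dimensional, it contains a nonzero $h$ with $|h(x)|\le C|x|^m$. On $E$ we have $\sup_t\|h\|_t<\infty$. Choose $z$ with $h(z)\ne0$. By (P1), the posterior variance of $f(z)-f(a)$ has a positive limit on $E$, and its posterior mean converges. Therefore $\mathbb P(f(z)>f(a)\mid\mathcal F_\infty)>0$ on $E$. With positive probability, then, the queries converge to a suboptimal point. Fatou's lemma gives $\liminf R(T)/T>0$. ∎

### A.4 Upper Bounds in Theorems 2 and 3

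From now on $k$ is the SE kernel. The functions $x^\gamma e^{-|x|^2/2}/\sqrt{\gamma!}$ form an orthonormal basis of $\mathcal H$.

We use two classical facts about a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$. Its derivative is bounded by $m^2$ there (Markov). Its modulus is at most $(2|s|)^m$ at any $s$ with $|s|\ge1$ (Chebyshev).

**Lemma 6 (Extrapolation).** *Let $m\ge d+2$ and $K=4dm^2$. Suppose that, before round $t$, every subcell of some cell $Q$ in Lemma 3 has received at least $N$ queries. Then, with $C$ independent of $J,m,N$,*
$$\sup_{h\in\mathcal E_t}\|h\|_{C^{d+1}(\mathcal X)}\le\varepsilon:=\frac{(CJ)^m}{\sqrt N}+\frac{C^m}{\sqrt{m!}} .$$
*Moreover, $\mathbb P(\mathrm{Lip}(\alpha_t-f)>u\varepsilon\mid\mathcal F_t)\le Ce^{-cu^2}$ for all $u>0$.*

*Proof.* Let $h\in\mathcal E_t$. By the spectral representation and Hölder's inequality, its derivatives of order $m$ along unit vectors are at most $\sqrt{(2m-1)!!}\le\sqrt{2^mm!}$ in modulus. Let $\Pi$ be its Taylor polynomial of degree $m-1$ at the centre of $Q$. Then
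$$\sup_Q|h-\Pi|\le\kappa:=\frac{(\sqrt2\rho/J)^m}{\sqrt{m!}},\qquad\|h-\Pi\|_{C^{d+1}(\mathcal X)}\le\frac{C^m}{\sqrt{m!}} .$$

By Markov's inequality in each coordinate, $\Pi$ varies by at most $\frac12\sup_Q|\Pi|$ on a subcell. The subcell where $|\Pi|$ is largest contains a query with $|h|\le\tau/\sqrt N$. So $\sup_Q|\Pi|\le2(\tau/\sqrt N+\kappa)$.

The dilation of $Q$ by $2J$ about its centre contains $\mathcal X$. Chebyshev's bound on lines through the centre gives $\sup_{\mathcal X}|\Pi|\le(4J)^m\sup_Q|\Pi|$. Passing to derivatives costs a further factor $(Cm^2)^{d+1}$. This proves the first claim.

By (P1), $\mathrm{Lip}(\sigma_t)\le C\varepsilon$. Also by (P1), $f-\mu_t$ is conditionally a centred Gaussian element of the Sobolev space $W^{d+1,2}(\mathcal X)$, with mean squared norm at most $C\varepsilon^2$. This space embeds in $C^1$, so Gaussian concentration gives the second claim. ∎

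**Lemma 7 (Quadratic cost of error).** *For $0<u\le1$ and $\lambda_t>0$,*
$$r_t\le C\,\frac{\log(2+\lambda_t)}{\lambda_t}+Cu^2+C\,\mathbb P\big(\mathrm{Lip}(\alpha_t-f)>u\big)^{1/2}.$$

*Proof.* Let $x^*$ maximize $f$, and put $\Omega=\sup_x\{2u|x-x^*|-(f^*-f(x))\}\ge0$. If $\mathrm{Lip}(\alpha_t-f)\le u$, then $f^*-f(x)\le\max\alpha_t-\alpha_t(x)+u|x-x^*|$. It follows that
$$f^*-f(x)\le2\big(\max\alpha_t-\alpha_t(x)\big)+\Omega .$$
By Lemma 2, and Cauchy–Schwarz on the complementary event, it remains to show $\mathbb E\Omega\le Cu^2$.

Let $\varphi_0=e^{-|x|^2/2}$ and $\varphi_i=x_i\varphi_0$, all of unit norm in $\mathcal H$. Since $x_i=\varphi_i/\varphi_0$, we have $|x-y|\le C_0\max_i|\varphi_i(x)-\varphi_i(y)|$ on $\mathcal X$. Put $v=2C_0u$. Then $\Omega$ is at most the largest of the nonnegative numbers
$$\max(f\pm v\varphi_i)-f^*\mp v\varphi_i(x^*).$$
Adding them over $i$ and both signs gives
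$$\Omega\le\sum_{i=0}^d\big[\max(f+v\varphi_i)+\max(f-v\varphi_i)-2f^*\big].$$
Let $\zeta_i$ be the standard normal coordinate of $f$ along $\varphi_i$. By the Cameron–Martin formula, $\mathbb E\max(f+v\varphi_i)=\mathbb E[f^*e^{v\zeta_i-v^2/2}]$. This is smooth in $v$, so its second difference is $O(v^2)$. ∎

**Upper bound in Theorem 2(a).** Fix $\eta\in(0,1)$. Apply Lemmas 3 and 6 to all rounds before $t$, with
$$\Lambda=\max_{s<t}\lambda_s,\qquad J=\lceil\Lambda\log t\rceil,\qquad m=\Big\lfloor\frac{(1-\eta)\log t}{2\theta\psi(t)}\Big\rfloor .$$
Then
$$N=t^{1-o(1)},\qquad(CJ)^m=t^{(1-\eta)/2+o(1)},\qquad\log m!=(1-\eta+o(1))\frac{\psi(t)}{4\theta}.$$
Since $m=o(\psi(t))$, we obtain $\varepsilon^2=\exp(-(1-\eta+o(1))\psi(t)/(4\theta))$.

Take $u=\varepsilon\log t$ in Lemma 7. All failure probabilities are $O(e^{-c\log^2t})$. Letting $\eta\downarrow0$ gives
$$r_t\le\exp\big(-(\min\{\theta,\tfrac1{4\theta}\}-o(1))\psi(t)\big).$$
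To sum this, note that rounds $t\le T^{1-\eta}$ contribute $O(T^{1-\eta})$, while $\psi(t)\ge(\sqrt{1-\eta}-o(1))\psi(T)$ in the others. Again let $\eta\downarrow0$. ∎

**Proof of Theorem 3.** Apply Lemmas 3 and 6 to the square rounds before $t$, with $\Lambda=0$, $J=1$ and $m=\lceil\log t/\log\log t\rceil$. Then $N=t^{1/2-o(1)}$, $C^m=t^{o(1)}$ and $m!=t^{1+o(1)}$, so $\varepsilon\le t^{-1/4+o(1)}$. Lemma 7 with $u=\varepsilon\log t$ gives $r_t\le t^{-1/2+o(1)}$ at nonsquare rounds. The square rounds contribute $O(\sqrt T)$. ∎

### A.5 Lower Bounds in Theorem 2

**Proposition 8.** *If $\theta>\frac12$ and $\liminf\log\lambda_t/\psi(t)\ge\theta$, then*
$$R(T)\ge T\exp\big(-(\tfrac1{4\theta}+o(1))\psi(T)\big).$$

This completes Theorem 2 as follows. The lower bound in (a) comes from Lemma 2 when $\theta\le\frac12$, and from the proposition otherwise. For (b), suppose $R(T)\le Te^{-\theta\psi(T)}$ for all large $T$. Lemma 2 and monotonicity give $R(T)\ge cT/(1+\lambda_T)$, so the hypothesis of the proposition holds. Its conclusion is a contradiction, because $1/(4\theta)<\theta$.

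*Proof of Proposition 8.* Fix $\theta_1\in(\frac12,\theta)$, $\theta_2\in(\frac1{4\theta_1},\frac12)$ and $\eta\in(0,\frac13]$. Define
$$\delta_t=e^{-\theta_1\psi(t)},\qquad\Gamma_t=e^{\theta_2\psi(t)},\qquad t'=\lceil\sqrt t\rceil .$$
Note that
$$\delta_t\le1/\Gamma_t,\qquad\Gamma_{t'}=\Gamma_t^{1/\sqrt2+o(1)}.\tag{3}$$

Let $g$ be the profile for $P=\{a,b\}$, with $n_*$ as in Lemma 5. We choose a large constant $t_*>n_*$, independent of $T$, and put $t_0=t_*^2$. For large $T$, set
$$\epsilon=\Gamma_T^{-(1+\eta)/2},\qquad A=\big(\log(1/\epsilon)\big)^{1/4}.$$

Let $D=f(b)-f(a)$, with posterior mean $\hat D_t$ and posterior variance $1/I_t$. Let $n_t$ count the queries $x_{s,j}$ with $s<t$ and $|x_{s,j}-a|>\delta_s$. We will show that, with probability at least $\epsilon^{1+o(1)}$, we have $D\ge\epsilon$ and yet $n_T\le\Gamma_T^{1+\eta}$.

**Step 1: queries near $a$ reveal little about $D$.** Put $C_1=\max\{1,e^{\rho^2}/\tau^2,16\tau^2\}$ and $C_2=1+B/\tau^2$. For every design and all $t\ge t_*$, we claim that
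$$I_t\le C_1n_t+\Gamma_t,\qquad I_{t+1}\le C_2I_t .\tag{4}$$

The second inequality follows from (P1) and $\|h\|_{t+1}^2\le C_2\|h\|_t^2$. For the first, take
$$h(x)=(x_1/\ell_1)^me^{-|x|^2/2},\qquad m=\Big\lceil\frac{\log t}{2\theta_1\psi(t)}\Big\rceil .$$
Then $|h|\le1$ and $h(b)-h(a)=e^{-\rho^2/2}$. Since $\log s/\psi(s)$ increases for $s\ge16$, we have $\delta_s^{2m}\le1/s$ for $16\le s\le t$. By (P1),
$$I_t\le e^{\rho^2}\|h\|_t^2\le C_1n_t+C^m(m!+\log t).$$
The last term is $\exp((1/(4\theta_1)+o(1))\psi(t))$, which is at most $\Gamma_t$ for large $t_*$.

**Step 2: remove unlikely draws.** Call a round $t\ge t_0$ *regular* if $\mathrm{Lip}(\alpha_t-Ag)\le5A$. In a regular round, define $V_t\subset\mathcal X$ as follows:

- if $\alpha_t(a)-\alpha_t(b)\ge\delta_t$, it is the closed $\delta_t$-neighbourhood of $a$;
- otherwise, it is the closed $\delta_t$-neighbourhood of $\{a,b\}$.

In all other rounds let $V_t=\mathcal X$. In regular rounds, Lemma 4 gives $p_t(V_t^c)\le Ce^{-\lambda_t\delta_t/2}\le t^{-2}$, uniformly in $A$.

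Since $\prod_{t\ge2}(1-t^{-2})=\frac12$, the law of a run of B3O dominates $2^{-B}$ times the law of a run that samples from $p_t(\cdot\mid V_t)$. It suffices to analyze this modified algorithm. Its posterior formulas are the same, and so are its rounds before $t_0$.

**Step 3: create a near tie.** Condition on $\mathcal F_{t_0}$ lying in the event of Lemma 5 with $\delta=\delta_{t_0}$. This event has probability at least $e^{-CA^2}=\epsilon^{o(1)}$. On it,
$$n_{t_0}\le n_*,\qquad|\hat D_{t_0}|\le C,\qquad\tfrac14\le I_{t_0}\le2\Gamma_{t_0}.$$
So $D\in[\epsilon,2\epsilon]$ has conditional probability at least $c\epsilon$. Condition further on such a value of $D$.

**Step 4: control the estimation error.** Given $\mathcal F_t$, $D$ and the locations in batch $t$, Gaussian conditioning shows that
$$I_{t+1}(\hat D_{t+1}-D)-I_t(\hat D_t-D)\sim\mathcal N(0,\,I_{t+1}-I_t).$$
Interpolate these increments with independent Brownian bridges, and continue independently after $I_T$. This gives a Brownian motion $W$ on $[I_{t_0},\infty)$ with $|W(I_{t_0})|\le C$ and
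$$\hat D_t=D+W(I_t)/I_t\qquad(t_0\le t\le T).$$

Put $G=C_1(C_1C_2+1)+1$ and $v_i=\exp((1+\eta/2)^i)$. Call $[v_i,Gv_i]$ a *barrier* if it is contained in $[3\Gamma_{t_0},\epsilon^{-2}]$. With $\tilde\mu_t=\mathbb E[f\mid\mathcal F_t,D]$, consider three events:

1. $-(\sqrt\beta+4)\sqrt I\le W(I)\le-(\sqrt\beta+3)\sqrt I$ on every barrier.
2. $|W(I)|\le A\sqrt I$ on $[I_{t_0},\epsilon^{-4}]$.
3. $\mathrm{Lip}(f-\tilde\mu_{t_0})\le A$, and $\mathrm{Lip}(\tilde\mu_t-\tilde\mu_{t_0})\le A$ for all $t\ge t_0$.

There are $O(\log\log(1/\epsilon))$ barriers, and they satisfy $v_{i+1}\ge2Gv_i$ for large $t_*$. By Brownian scaling and the Markov property, each barrier condition holds with probability at least a constant, given the earlier ones. Event 1 therefore has probability at least $(\log(1/\epsilon))^{-C}$.

Event 2 fails with probability at most $C\log(1/\epsilon)e^{-cA^2}$, by the reflection principle on dyadic intervals. Event 3 fails with probability at most $Ce^{-cA^2}$, by (P2). Both bounds are smaller than any negative power of $\log(1/\epsilon)$. So all three events hold with probability at least $\epsilon^{o(1)}$, and we work on their intersection.

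Gaussian conditioning also gives $\mu_t-\tilde\mu_t=W(I_t)\,\mathrm{Cov}(f(\cdot),D\mid\mathcal F_t)$. The posterior standard deviation of $f(x)-f(y)$ is at most $|x-y|$, so
$$\mathrm{Lip}(\mu_t-\tilde\mu_t)\le|W(I_t)|/\sqrt{I_t},\qquad\mathrm{Lip}(\sigma_t)\le1 .$$
Now write
$$\alpha_t-Ag=(\mu_{t_0}-Ag)+(\tilde\mu_{t_0}-\mu_{t_0})+(\tilde\mu_t-\tilde\mu_{t_0})+(\mu_t-\tilde\mu_t)+\sqrt\beta\,\sigma_t .$$
If $I_t\le\epsilon^{-4}$, each term is $A$-Lipschitz. Hence every round $t\in[t_0,T]$ with $I_t\le\epsilon^{-4}$ is regular. In the same way, $\mathrm{Lip}(f-Ag)\le3A$.

**Step 5: the barriers limit visits to $b$.** We claim that $n_t\le\Gamma_t^{1+\eta}$ for $t_*\le t\le T$. This holds up to $t_0$, since $n_{t_0}\le n_*$. Suppose $t>t_0$ is the first violation. By (4), every round in $[t_0,t)$ is regular. So every query of a round $s\in[t_*,t)$ lies within $\delta_s$ of $\{a,b\}$.

We first prove a converse to (4):
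$$n_s\le C_1I_s+\Gamma_s\qquad(t_0\le s\le t).\tag{5}$$
Since $(1+\eta)/\sqrt2<0.95$, equation (3) gives $n_{s'}\le\Gamma_s^{0.95}$. Let $q=n_s-n_{s'}$, and assume $q\ge1$, as otherwise (5) is immediate. The rounds in $[s',s)$ contain $q$ queries within $\delta_{s'}$ of $b$. They also contain at least $q$ queries within $\delta_{s'}$ of $a$, because $n_s\le\Gamma_s^{1+\eta}+B=s^{o(1)}$. Every $h\in\mathcal E_s$ is $1$-Lipschitz, and has modulus at most $\tau/\sqrt q$ at some query of each group. By (P1),
$$I_s^{-1/2}\le2\tau/\sqrt q+2\delta_{s'} .$$
On the other hand, (4) and (3) give $I_s^{-1/2}\ge c\,\Gamma_s^{-2/3}\ge4\delta_{s'}$. Thus $q\le16\tau^2I_s$, which proves (5).

At the violation, (5) gives $I_t\ge\Gamma_t^{1+\eta}/(2C_1)$. Choose $v=v_i$ with $3\Gamma_t\le v\le(3\Gamma_t)^{1+\eta/2}$. For large $t_*$,
$$Gv<\Gamma_t^{1+\eta}/(2C_1)\le\min\{I_t,\epsilon^{-2}\},$$
so $[v,Gv]$ is a barrier. By (4), both $I_{t_0}$ and $I_{t'}$ are less than $v$. Let $t_1$ be the first round with $I_{t_1}\ge v$, and $t_2$ the first with $I_{t_2}>Gv$. Then
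$$\max\{t_0,t'\}<t_1\le t_2\le t,\qquad I_{t_1}\le C_2v .$$

For $s\in[t_1,t_2)$, the precision $I_s$ lies in the barrier, and $D\le2\epsilon\le2I_s^{-1/2}$. Also $\sigma_s(b)-\sigma_s(a)\le I_s^{-1/2}$ by (P1). Event 1 and (3) give
$$\alpha_s(b)-\alpha_s(a)\le D+\frac{W(I_s)}{I_s}+\sqrt\beta\,I_s^{-1/2}\le-I_s^{-1/2}\le-\Gamma_t^{-2/3}\le-\delta_{t'}\le-\delta_s .$$
All queries in these rounds therefore lie within $\delta_s$ of $a$, so $n_{t_2}=n_{t_1}$. By (5), $n_{t_1}\le(C_1C_2+1)v$. Then (4) gives
$$I_{t_2}\le C_1(C_1C_2+1)v+v=Gv,$$
which contradicts the definition of $t_2$. The claim follows.

**Step 6: the regret.** On the event constructed above, $n_T\le\Gamma_T^{1+\eta}=T^{o(1)}$, so at least $T/2$ queries are nearer to $a$ than to $b$. The first inequality of Lemma 4, applied to $f$, shows that each of them has value at most $f(a)\le f^*-\epsilon$. By Steps 2–4, this happens with probability at least $\epsilon^{1+o(1)}$. Hence
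$$R(T)\ge T\epsilon^{2+o(1)}=T\exp\big(-((1+\eta)\theta_2+o(1))\psi(T)\big).$$
Let $\eta\downarrow0$, $\theta_2\downarrow1/(4\theta_1)$ and $\theta_1\uparrow\theta$. ∎
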